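# Nearly Sharp Leakage Envelopes and the Computational Cost of Conditioning under Gaussian Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $q$ conditioning variables carries an independent measurement error whose variance is at most a fraction $t$ of the observed variance. The latent partial covariance of two further variables is then confined to an interval. Its endpoints are extremes over $2^q$ error configurations, and the Loewner envelope used in its place can be arbitrarily conservative. We measure the cost of tractability by the factor $\rho$ by which the error bound must be tightened. Our approximation and power guarantees assume that the looser bound $\rho t$ is at most a quarter of the smallest eigenvalue of the observed correlation matrix.

Our main theorem shows that a semidefinite program gives a valid two-sided leakage envelope at level $t$ which exceeds the sharp envelope at level $\rho t$ by at most $\eta$, with $\rho=\log^{O(1)}(q/\eta)$. No sparsity or sign condition is needed. For Gaussian data this yields a polynomial-time test of latent conditional independence with finite-sample level. From $O(q/\delta^2)$ observations, it detects every partial covariance that exceeds the sharp envelope at level $\rho t$ by $\delta$.

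Exploiting the sign of the leakage is much harder. For inverse-polynomial $\delta$, Gaussian laws whose identified interval at level $\rho t$ stays $\delta$ away from zero can be detected in exponential time with $\rho=1$, and in polynomial time with $\rho=q^{1+\varepsilon}$. In the worst case, at $\delta=q^{-9}$, polynomial time is impossible with $\rho=q^{1/2-\varepsilon}$ if $\mathsf{NP}\not\subseteq\mathsf{BPP}$. It is impossible with $\rho=q^{1-\varepsilon}$ if the Small Set Expansion Hypothesis also holds. The semidefinite test and the lower bounds carry over to edge testing in linear Gaussian DAGs with a known causal order.

## 1 Introduction

Conditional independence tests underlie both covariate adjustment and constraint-based causal discovery. They are usually applied to noisy measurements
$$
X=X^*+\epsilon_X,\qquad Y=Y^*+\epsilon_Y,\qquad \mathbf Z=\mathbf Z^*+\boldsymbol\epsilon_Z\in\mathbb R^q, \tag{1}
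$$
although the hypothesis of interest is $X^*\perp\!\!\!\perp Y^*\mid\mathbf Z^*$. Adjusting for $\mathbf Z$ removes only part of the confounding by $\mathbf Z^*$. The remainder, called leakage, appears as a residual covariance between $X$ and $Y$.

Sajadi [20] proposed rejecting the latent null only when the residual covariance exceeds an envelope computed from an external signal-to-noise ratio (SNR) certificate. The test loses power quickly as $q$ grows. That paper calls this the curse of conditioning cardinality and suggests that sparsity or factor assumptions are needed to escape it.

There are three possible sources for such a loss: the data may not identify the answer, the envelope may be loose, or a tight envelope may be hard to compute. Looseness alone can be severe. Let $\mathbf Z$ have identity covariance, let $X$ load only on $Z_1$, and let $Y$ load only on $Z_2$. Independent errors then cause no leakage, yet the envelope of [20] is as large as if both variables loaded on $Z_1$. The exact bounds of classical errors-in-variables theory avoid this defect, but they require $2^q$ regressions.

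We compare tractable procedures with exact ones through their **slack**. A test has slack $\rho$ if, given the error bound $t$, it detects what an exact analysis would detect given only the weaker bound $\rho t$. Slack is therefore the factor by which the instruments must improve to pay for limited computation. All guarantees below assume that $\rho t$ is at most a constant fraction of the smallest eigenvalue of the observed correlation matrix.

We make four contributions.

First, we prove that a semidefinite relaxation of the two-sided envelope has polylogarithmic slack, up to an inverse-polynomial additive error (Theorem 3.4). This is our main result. Its proof turns a solution of the relaxation into actual error variances by a multistage rounding procedure with heavy-tailed steps.

Second, we derive a polynomial-time test for Gaussian data with finite-sample level and power (Theorem 3.5).

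Third, we study the signed problem, in which a test must also use the direction in which leakage can act. At inverse-polynomial margins, slack $q^{1+\varepsilon}$ is achievable in polynomial time (Theorem 3.6). At margin $q^{-9}$ the exponent $1$ is optimal under the Small Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The latter assumption alone forces exponent at least $1/2$ (Theorem 3.7).

Fourth, we transfer the semidefinite test and the lower bounds to linear Gaussian structure learning with a known causal order (Corollary 4.1).

Section 2 reviews earlier work. Section 3 gives the model and the main theorems, Section 4 treats graphs, and Section 5 discusses limitations. The proofs of the theorems are in Appendix A.

## 2 Related Work and Methodological Positioning

**Errors-in-Variables Bounds.** Klepper and Leamer [15], Klepper [14], and Bekker, Kapteyn and Wansbeek [3] describe the regression coefficients compatible with bounded measurement error. A Loewner bound on the error covariance leads to an ellipsoid. Separate bounds on uncorrelated errors lead to exponentially many corner regressions, through weighted-average formulas that go back to Chamberlain and Leamer [6]. The affine envelope of [20] is of the first kind. To our knowledge, no polynomial-time envelope was known to approximate the corner bounds with subpolynomial slack. Zhang et al. [24] and Blom et al. [5] instead learn about the error variances from graphical structure, which we do not assume.

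**Relaxations for Diagonal Uncertainty.** Our program is the standard moment relaxation of coordinatewise quadratic constraints. It is closely related to diagonal scaling in robust control [8], and its dual weights play the role of Combes–Thomas weights [7]. What is new is the approximation guarantee. The constant-factor theorems of Nesterov [18], Alon and Naor [2], and Ben-Tal and Nemirovski [4] concern quadratic forms or affine matrix inequalities. Leakage is a rational function whose dominant term can have high degree. For the general structured singular value, diagonal scaling has an unbounded gap [22]. Robust nonsingularity is NP-hard to decide [19], and the real structured singular value is hard to approximate [10]. Those results do not address well-conditioned covariance matrices seen through polynomially many samples.

**Computational Limits of Sensitivity Analysis.** Moitra and Rohatgi [17] and Freund and Hopkins [9] study the certification of a regression against the deletion of observations. We ask the corresponding question for measurement error. Our lower bounds start from known results on independent sets [1, 13, 25] and balanced bicliques [16]. Encoding such problems in signed bilinear forms is a familiar device; see Tan [21].

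### 2.1 What a Certificate Does and Does Not Determine

**1. The identified interval.** The observed law and the certificate confine the latent partial covariance to an interval. The latent null can be refuted exactly when this interval excludes zero.

**2. The two-sided envelope.** The separation hypothesis of [20] compares the absolute residual covariance with the absolute leakage. Its sharp form uses the smallest symmetric interval around the observed partial covariance that contains the identified interval.

**3. The gap between them.** The two criteria differ when the largest leakage acts against the observed association. Our lower bounds arise from this case.

## 3 Sharp and Tractable Sensitivity-Adjusted Testing

Symbols $A,A_1,A_2,\dots$ denote absolute constants, and $|\cdot|$ is the Euclidean norm. We take $q\ge2$ and $\delta,\eta\in(0,1]$.

### 3.1 Data Model and Certification

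**Assumption 3.1 (Measurement Error Model).** In (1), the latent vector and the errors are centered Gaussian. The error coordinates are independent of each other and of the latent vector. We observe $n$ independent copies of $(X,Y,\mathbf Z)$, whose covariance is nonsingular.

**Assumption 3.2 (Certificate at Level $t$).** For every $k\le q$, $\operatorname{Var}(\epsilon_{Z,k})\le t\operatorname{Var}(Z_k)$.

This is the coordinatewise certificate of [20], with $t=1/(1+\mathrm{SNR})$. Let $\mathcal N(t)$ be the set of observed laws generated under these assumptions with $X^*\perp\!\!\!\perp Y^*\mid\mathbf Z^*$.

Let $\Sigma$ be the observed correlation matrix, and let $\mathcal D_t$ be the set of $q\times q$ diagonal matrices with diagonal entries in $[0,t]$. Put $\gamma_X=\Sigma_{ZZ}^{-1}\Sigma_{ZX}$ and $\gamma_Y=\Sigma_{ZZ}^{-1}\Sigma_{ZY}$. For $t<\lambda_{\min}(\Sigma_{ZZ})$ and $D\in\mathcal D_t$, define the corrected partial covariance and the leakage by
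$$
\begin{aligned}
C(D)&=\Sigma_{XY}-\Sigma_{XZ}(\Sigma_{ZZ}-D)^{-1}\Sigma_{ZY},\\
\ell(D)&=C(0)-C(D)=\gamma_X^\top D(I-\Sigma_{ZZ}^{-1}D)^{-1}\gamma_Y .
\end{aligned}\tag{2}
$$
The **identified interval** and the **sharp envelope** are
$$
\mathcal I(t)=\{C(D):D\in\mathcal D_t\},\qquad \Delta^*(t)=\max_{D\in\mathcal D_t}|\ell(D)|.
$$

**Lemma 3.3.** If $t<\lambda_{\min}(\Sigma)$, then $\mathcal I(t)\subseteq[-1,1]$, and the observed law belongs to $\mathcal N(t)$ if and only if $0\in\mathcal I(t)$.

*Proof.* For $D\in\mathcal D_t$, the matrix $\Sigma-(0_2\oplus D)$ is positive definite and hence a possible latent covariance. Its conditional covariance matrix given $\mathbf Z^*$ has diagonal entries at most $1$ and off-diagonal entry $C(D)$. Errors in $X$ and $Y$ do not affect that entry. ∎

For a looser level $T=\rho t$, define two classes of Gaussian alternatives:
$$
\begin{aligned}
\mathcal A^{\rm sep}(T,\delta)&=\{\lambda_{\min}(\Sigma)\ge4T,\ \ |C(0)|\ge\Delta^*(T)+\delta\},\\
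\mathcal A(T,\delta)&=\{\lambda_{\min}(\Sigma)\ge4T,\ \ \operatorname{dist}(0,\mathcal I(T))\ge\delta\}.
\end{aligned}
$$
The first class is contained in the second.

### 3.2 The Two-Sided Regime: Polylogarithmic Slack

Define $\Delta^{\rm sdp}(t)$ as the maximum of $|\gamma_X^\top\mu|$ over vectors $\mu\in\mathbb R^q$ and symmetric matrices $M$ satisfying
$$
M\succeq\mu\mu^\top,\qquad M_{kk}\le t\big(\gamma_{Y,k}\,\mu_k+(\Sigma_{ZZ}^{-1}M)_{kk}\big)\quad(k\le q). \tag{3}
$$
This is a semidefinite program for each sign of the objective.

**Theorem 3.4 (Nearly Sharp Leakage Envelope).** Let $\Sigma$ be any positive-definite correlation matrix, and let $0<t<\lambda_Z=\lambda_{\min}(\Sigma_{ZZ})$.

(i) **Validity and Dominance.** With $s_0=\lambda_Z/t-1$,
$$
\Delta^*(t)\le\Delta^{\rm sdp}(t)\le s_0^{-1}\sqrt{(\gamma_X^\top\Sigma_{ZZ}\gamma_X)(\gamma_Y^\top\Sigma_{ZZ}\gamma_Y)}.
$$

(ii) **Near-Sharpness.** There is an absolute constant $A$ such that, if $\rho\ge\log^A(4q/\eta)$ and $2\rho t\le\lambda_Z$, then
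$$
\Delta^{\rm sdp}(t)\le\Delta^*(\rho t)+\eta .
$$
Under the same conditions, a number $\bar\Delta\in[\Delta^*(t),\,\Delta^*(\rho t)+\eta]$ can be computed in time polynomial in $q$, $\log(1/\eta)$ and the input length.

*Proof.* See Appendix A.1.

The last expression in (i) is the affine envelope of [20], apart from its trivial cap. That envelope is informative only when $t<\lambda_Z$. Part (ii) thus covers its entire useful range up to a polylogarithmic factor. The theorem involves only second moments.

**Theorem 3.5 (Polynomial-Time Separation Test).** Let $\alpha\in(0,1/2)$, $\rho\ge\log^A(16q/\delta)$, and
$$
n\ge A'\,\frac{q+\log(1/\alpha)}{\delta^2}, \tag{4}
$$
where $A'$ is an absolute constant. There is a polynomial-time test with level $\alpha$ on $\mathcal N(t)$ and power at least $1-\alpha$ on $\mathcal A^{\rm sep}(\rho t,\delta)$.

*Proof.* See Appendix A.2.

For comparison, take $\Sigma_{ZZ}=I$, $\gamma_X=e_1/2$, $\gamma_Y=e_2/2$ and $\Sigma_{XY}=\delta\le1/4$. This law lies in $\mathcal A^{\rm sep}(1/16,\delta)$. The envelope of [20] equals $t/(4(1-t))$, so it needs slack of order $1/\delta$.

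### 3.3 The Signed Regime: Polynomial Slack

**Theorem 3.6 (Sparse-Corner Test).** Let $\rho\ge1$ and assume (4). Let $k$ be the least nonnegative integer with $\mathbb P\{\mathrm{Bin}(q,1/\rho)>k\}\le\delta/8$. There is a test with level $\alpha$ on $\mathcal N(t)$ and power at least $1-\alpha$ on $\mathcal A(\rho t,\delta)$ that evaluates $\sum_{j\le k}\binom qj$ partial covariances. In particular:

(i) slack $\rho=1$ needs at most $2^q$ evaluations;

(ii) slack $\rho=q^{1+\varepsilon}$, for $\varepsilon>0$, needs at most $2(8/\delta)^{1/\varepsilon}$ evaluations.

*Proof.* See Appendix A.2.

By (i), no slack is statistically necessary. The next theorem shows that slack is computationally necessary. A polynomial-time test here is a randomized algorithm running in time $q^{O(1)}$. It may read any polynomial number of observations, rounded to polynomially many bits.

**Theorem 3.7 (Computational Lower Bounds).** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and set $T=1/8$. In each case below, no polynomial-time test has, for all large $q$, level $1/3$ on $\mathcal N(T/\rho)$ and power $2/3$ on $\mathcal A(T,\delta)$.

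(i) $\rho\ge1$ is any constant, and $\delta>0$ is a sufficiently small constant depending on $\rho$.

(ii) $\rho=q^{1/2-\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$, and $\delta=q^{-9}$.

(iii) The Small Set Expansion Hypothesis holds, $\rho=q^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, and $\delta=q^{-9}$.

These statements remain true when both hypotheses are restricted to correlation matrices with spectrum in $[1/2,2]$.

*Proof.* See Appendix A.3.

In case (iii), a certificate of $\mathrm{SNR}\ge7$ suffices for an unrestricted test. A polynomial-time test needs a certified SNR of $q^{1-o(1)}$ to detect the same class of alternatives, and by Theorem 3.6 an SNR of order $q^{1+\varepsilon}$ suffices. This cost of conditioning occurs without any collinearity.

## 4 Structure Learning with a Known Causal Order

Let $V_1^*,\dots,V_p^*$ follow a nondegenerate linear Gaussian DAG model in this order. Suppose each variable is observed with an independent Gaussian error certified at level $t$. For $i<j$, the edge $i\to j$ is absent exactly when $V_i^*$ and $V_j^*$ are independent given the other predecessors of $j$. Call this the query of the pair $(i,j)$.

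**Corollary 4.1 (Certified Edges).**

(i) Let $\rho\ge\log^A(16p/\delta)$ and $n\ge A'(p+\log(p^2/\alpha))/\delta^2$. A polynomial-time procedure returns an edge set that, with probability at least $1-\alpha$, contains no false edge and contains every pair whose query lies in $\mathcal A^{\rm sep}(\rho t,\delta)$.

(ii) Take the assumptions and parameters of any case of Theorem 3.7, with $q=p-2$ and $t=T/\rho$. Then no polynomial-time procedure, with probability at least $2/3$, both avoids false edges and returns every pair whose query lies in $\mathcal A(T,\delta)$.

*Proof.* For (i), apply Theorem 3.5 to each query at level $\alpha/p^2$ and take a union bound. Queries with fewer than two conditioners are padded with simulated independent Gaussian coordinates. For (ii), order the variables as $\mathbf Z,X,Y$. Rejecting when $X\to Y$ is returned would contradict Theorem 3.7. ∎

## 5 Conclusion, Methodological Scope, and Limitations

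For two-sided leakage envelopes, tractability costs at most a polylogarithmic factor in the certified error variance, subject to the eigenvalue condition and additive tolerance of Theorem 3.4. For the full identified interval, the cost is polynomial in $q$ under the stated complexity assumptions.

**Collinearity.** We give no power guarantee when the certificate permits a singular latent covariance. Our results separate looseness and computation from non-identification, but they do not remove non-identification.

**Constants.** The exponent $A$ produced by the proof is large and has not been optimized. We do not know whether constant slack is possible for the two-sided envelope. We report no simulations.

**Worst-Case Hardness.** Theorem 3.7 concerns worst-case laws. Its matching exponent depends on the Small Set Expansion Hypothesis.

**Model Class.** Outside the Gaussian model, higher moments may narrow the identified interval, and zero partial covariance need not mean conditional independence. We do not treat unknown causal orders.

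## Appendix A: Proofs of Main Theoretical Results

### A.1 Proof of Theorem 3.4

**Part (i).** For $D=\operatorname{diag}(d)\in\mathcal D_t$, put $y=(I-\Sigma_{ZZ}^{-1}D)^{-1}\gamma_Y$ and $x=Dy$. Then $y=\gamma_Y+\Sigma_{ZZ}^{-1}x$ and $x_k^2\le t\,x_ky_k$. So $(x,xx^\top)$ satisfies (3), and $\gamma_X^\top x=\ell(D)$. This proves the first inequality.

Summing the constraints in (3) gives $(1-t/\lambda_Z)\operatorname{tr}M\le t|\gamma_Y||\mu|$. Since $|\mu|^2\le\operatorname{tr}M$, we get $|\gamma_X^\top\mu|\le\lambda_Z|\gamma_X||\gamma_Y|/s_0$. The second inequality follows from $\lambda_Z|\gamma|^2\le\gamma^\top\Sigma_{ZZ}\gamma$.

**Normalization for part (ii).** Put
$$
\lambda=2\rho t,\qquad H=\lambda\Sigma_{ZZ}^{-1},\qquad u=\sqrt\lambda\,\gamma_X,\qquad v=\sqrt\lambda\,\gamma_Y,\qquad \Lambda=\log(4q/\eta)>2.
$$
Since $\lambda\le\lambda_Z$ and $X,Y$ have unit variance, $\|H\|,|u|,|v|\le1$. We measure $D$ in units of $\lambda$. Then
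$$
\ell(D)=u^\top D(I-HD)^{-1}v,\qquad L:=\max_{D\in\mathcal D_{1/2}}|\ell(D)|=\Delta^*(\rho t).
$$

For $0<\tau\le1/2$, call $M\succeq0$ **$\tau$-feasible** if
$$
M_{kk}\le\tau^2\big(v_k^2+(HMH)_{kk}\big)\quad\text{for all }k.
$$
Let $U(\tau)^2$ be the maximum of $u^\top Mu$ over such $M$. Call a positive diagonal matrix $P=\operatorname{diag}(p)$ **$\tau$-admissible** if, with $|z|_P^2=z^\top Pz$,
$$
(u^\top z)^2+\tau^2|Hz|_P^2\le|z|_P^2\quad\text{for all }z. \tag{5}
$$
Taking expectations in (5) gives, for every $M\succeq0$,
$$
u^\top Mu\le\sum_kp_k\big(M_{kk}-\tau^2(HMH)_{kk}\big). \tag{6}
$$

**Lemma A.1 (Weights).**

(a) $U(\tau)\le1$, and $U(c\tau)\ge cU(\tau)$ whenever $c\ge1$ and $c\tau\le1/2$.

(b) The infimum of $\tau^2|v|_P^2$ over $\tau$-admissible $P\preceq4I$ is at most $2U(\tau)^2$.

*Proof.* The matrix $2I$ is strictly admissible, so (6) gives $U(\tau)^2\le2\tau^2\le1$. If $M$ is $\tau$-feasible, then $c^2M$ is $c\tau$-feasible. This proves (a).

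The program defining $U(\tau)^2$ is the Lagrangian dual of minimizing $\tau^2|v|_P^2$ over $p\ge0$ subject to $P-\tau^2HPH\succeq uu^\top$. Slater's condition holds, so the two values agree. Adding a small multiple of $I$ makes any feasible $P$ positive.

Let $K$ be the matrix $\tau H$ with the row $u^\top$ appended. A matrix and its transpose have the same norm, so (5) is equivalent to
$$
KP^{-1}K^\top\preceq P^{-1}\oplus1 .
$$
This condition is convex in $P^{-1}$. Hence, if $P$ is admissible, so is $P'=2(P^{-1}+I/2)^{-1}$. It satisfies $P'\preceq2P$ and $P'\preceq4I$. ∎

The next lemma says that a walk with sufficiently heavy-tailed steps cannot be steered toward zero, even when its step sizes and directions are chosen adaptively. It is a one-sided analogue of the classical superharmonicity of Riesz kernels for stable processes.

**Lemma A.2 (Heavy-Tailed Steps).** There is an absolute $\nu\in(0,1/2]$ with the following property. If $\mathbb P(\xi>x)=x^{-\nu}$ for $x\ge1$, then for all real $s$ and $b$,
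$$
\mathbb E|s+b\xi|^{-1/2}\le\min\{|s|^{-1/2},\,5|b|^{-1/2}\}.
$$

*Proof.* Any random variable $W$ with density at most $1$ satisfies
$$
\mathbb E|W|^{-1/2}\le1+\int_{-1}^1|x|^{-1/2}dx=5. \tag{7}
$$
This gives the second bound.

For the first, we may take $s=1$ and $b=-a<0$, since the other cases are trivial or follow by scaling. Then
$$
\mathbb E|1-a\xi|^{-1/2}-1=\nu a^\nu\int_a^\infty\big(|1-x|^{-1/2}-1\big)x^{-1-\nu}dx .
$$
The integrand is positive on $(0,2)$ and negative on $(2,\infty)$. It therefore suffices that its integral over $(0,\infty)$ be negative. The integral over $(0,2)$ is bounded uniformly in $\nu\le1/2$. The integral over $(5,\infty)$ is at most $-5^{-\nu}/(2\nu)$, which tends to $-\infty$ as $\nu\downarrow0$. ∎

**Proposition A.3 (Rounding).** There are absolute constants $A_1,A_2$ such that, with $\kappa=\Lambda^{-A_1}$ and $\tau_0=\Lambda^{-A_2}\le1/(2e)$,
$$
U(\tau_0)\le\max\{\eta/4,\ 4L/\kappa\}.
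$$

*Proof.* Assume $U(\tau_0)\ge\eta/4$. We construct $D\in\mathcal D_{1/2}$ with $|\ell(D)|\ge\kappa U(\tau_0)/4$. The constants are fixed in Step 6.

**Step 1: Weights and layers.** Let $N=\lceil\Lambda\rceil\le2\Lambda$. We have $U(e\tau_0)/U(\tau_0)\le4/\eta\le e^N$. By pigeonhole, there are $\tau$ and $\tau'=e^{1/N}\tau$ in $[\tau_0,e\tau_0]$ with $U(\tau')\le eU(\tau)$.

Write $U=U(\tau)\ge U(\tau_0)$. Fix a $\tau$-feasible $M$ with $u^\top Mu=U^2$, and put $\sigma_k=\sqrt{M_{kk}}$.

Since $2e^2<15$, Lemma A.1 gives a $\tau'$-admissible $P\preceq4I$ with $\tau'^2|v|_P^2\le15U^2$. Replace it by $P+U^2I$. The new $P$ is admissible at both $\tau'$ and $\tau$, and
$$
U^2\le p_k\le5,\qquad \tau'^2|v|_P^2\le16U^2 .
$$
Feasibility gives $\tau'^2(HMH)_{kk}\ge e^{2/N}\sigma_k^2-\tau'^2v_k^2$. Substituting in (6) at $\tau'$ yields $0\le16U^2-(2/N)\sum_kp_k\sigma_k^2$. Thus the numbers $w_k=p_k\sigma_k^2/U^2$ satisfy
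$$
\sum_kw_k\le16\Lambda. \tag{8}
$$

Put $R=\lfloor3\Lambda\rfloor$. Since $U\ge\eta/4$, we have $4^RU^2>5$. The layers
$$
V_j=\{k:4^{j-1}U^2\le p_k<4^jU^2\},\qquad 1\le j\le R,
$$
therefore partition $[q]$. Let $l(k)$ be the layer containing $k$.

**Step 2: A cut inequality.** For $E\subseteq[q]$, let $\Pi_E$ be the coordinate projection onto $E$. With $g\sim N(0,M)$, define the standard deviations
$$
s_k(E)=\operatorname{sd}\big((H\Pi_Eg)_k\big),\qquad s_\star(E)=\operatorname{sd}\big(u^\top\Pi_Eg\big).
$$
These are subadditive over disjoint sets. Put
$$
\theta_k(E)=\min\{1,\ \tau(|v_k|+s_k(E))/\sigma_k\},
$$
with $\theta_k(E)=1$ when $\sigma_k=0$.

Feasibility gives $\sigma_k\le\tau(|v_k|+s_k(E)+s_k(E^c))$. Hence $\tau s_k(E^c)\ge(1-\theta_k(E))\sigma_k$. Apply (5) to $\Pi_{E^c}g$ and take expectations:
$$
s_\star(E^c)^2\le\sum_{k\notin E}p_k\sigma_k^2\big(1-(1-\theta_k(E))^2\big)\le2U^2\sum_{k\notin E}w_k\theta_k(E).
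$$
Since $s_\star([q])=U$, we conclude that
$$
\sum_{k\notin E}w_k\theta_k(E)\le\tfrac18\quad\Longrightarrow\quad s_\star(E)\ge U/2. \tag{9}
$$

**Step 3: The construction.** Draw independent vectors $g^1,\dots,g^R\sim N(0,M)$. Independently, draw $2R$ independent variables $\xi_j^\pm$ as in Lemma A.2. Start with $D_0=0$.

Given $D_{j-1}$, let $y^{j-1}=(I-HD_{j-1})^{-1}v$ if $\|D_{j-1}\|\le1/2$, and let $y^{j-1}=0$ otherwise. Activate the coordinates
$$
E_j=\{k\in V_j:\ \sigma_k>0,\ \ \tau|y^{j-1}_k|\ge\kappa^2\sigma_k\}.
$$
Split $E_j$ into $E_j^+$ and $E_j^-$ according to whether $g^j_ky^{j-1}_k\ge0$ or not. Set
$$
z^j=\xi_j^+\Pi_{E_j^+}g^j-\xi_j^-\Pi_{E_j^-}g^j .
$$
Obtain $D_j$ from $D_{j-1}$ by setting its $k$th diagonal entry to $z^j_k/y^{j-1}_k$ for each $k\in E_j$. These entries were previously zero and are now nonnegative. Finally, let $E=\bigcup_jE_j$.

Put $\Xi=(200R)^{1/\nu}$. Let $\mathcal G$ be the event that all $\xi_j^\pm\le\Xi$ and that $|g_k^{l(k)}|\le4\sqrt\Lambda\,\sigma_k$ for all $k$. A union bound gives $\mathbb P(\mathcal G)\ge0.98$. On $\mathcal G$, using (8),
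$$
\|D_j\|\le\bar d:=4\Xi\sqrt\Lambda\,\tau/\kappa^2,\qquad |z^j|_P\le16\,\Xi\Lambda U. \tag{10}
$$
Our choice of constants will ensure $\bar d\le1/2$.

**Step 4: The layers rarely cancel.** For $k\in[q]$, define
$$
S_k=v_k+\sum_{j<l(k)}(Hz^j)_k,\qquad m_k=|v_k|+\sum_{j<l(k)}s_k(E_j).
$$
Define also $S_\star=\sum_ju^\top z^j$ and $m_\star=\sum_js_\star(E_j)$. We claim that
$$
\mathbb P\{|S_k|<\kappa m_k\}\le36R\sqrt\kappa\qquad\text{for every }k\in[q]\cup\{\star\}. \tag{11}
$$

Reveal the variables in the order $g^1,\xi_1^+,\xi_1^-,g^2,\dots$. The sum $S_k$ is built from steps $b_j^+\xi_j^+$ and $b_j^-\xi_j^-$, whose coefficients are known once $g^j$ is revealed. By Lemma A.2, no step increases the conditional expectation of $|\text{partial sum}|^{-1/2}$.

Fix a layer $j$ that contributes to $S_k$. Apply the second bound of Lemma A.2 at whichever of its two steps has the larger coefficient, and the first bound at all later steps. This gives
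$$
\mathbb E\big[\,|S_k|^{-1/2}\mid\text{the past up to and including }g^j\,\big]\le5\max(|b_j^+|,|b_j^-|)^{-1/2}.
$$
The set $E_j$ is determined before $g^j$ is revealed. Given that earlier past, $b_j^+-b_j^-$ is centered Gaussian with standard deviation $s_k(E_j)$. Since $\max|b_j^\pm|\ge|b_j^+-b_j^-|/2$, inequality (7) gives
$$
\mathbb E\big(s_k(E_j)/|S_k|\big)^{1/2}\le25\sqrt2<36,
$$
with the convention $0/0=0$. For $k\in[q]$, the first bound of Lemma A.2 also gives $\mathbb E(|v_k|/|S_k|)^{1/2}\le1$.

By subadditivity of the square root, $\mathbb E(m_k/|S_k|)^{1/2}\le36R$. Markov's inequality proves (11).

**Step 5: Feedback is small.** Work on $\mathcal G$. Put $x^j=D_jy^j$, so that $y^j=v+Hx^j$ and $\ell(D_R)=u^\top x^R$. From $D_jy^{j-1}=x^{j-1}+z^j$ we obtain
$$
(I-D_jH)(x^j-x^{j-1})=z^j .
$$
Hence $x^j-x^{j-1}=z^j+r^j$, where $r^j=D_jH(I-D_jH)^{-1}z^j$ and $|r^j|\le2\bar d|z^j|$.

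The vector $z^j$ is supported on $V_j$, and $r^j$ is supported on $V_1\cup\dots\cup V_j$. By the definition of the layers, $|r^j|_P\le4\bar d|z^j|_P$. So (10) gives
$$
\sum_j|r^j|_P\le\omega U,\qquad \omega:=64R\,\Xi\Lambda\bar d .
$$
Put $a_k=\tau\sum_j|(Hr^j)_k|$. By (5) and the triangle inequality,
$$
|\ell(D_R)-S_\star|\le\omega U,\qquad \tau\big|y_k^{l(k)-1}-S_k\big|\le a_k,\qquad |a|_P\le\omega U. \tag{12}
$$

We also bound the influence on a coordinate of its own and later layers. Put $f_k=\tau\sum_{j\ge l(k)}s_k(E_j)$. For each $j$, the bound $\|H\|\le1$ and (8) give
$$
\sum_{k:\,l(k)\le j}p_ks_k(E_j)^2\le4^jU^2\sum_{k\in V_j}\sigma_k^2\le64\Lambda U^2 .
$$
Therefore
$$
|f|_P\le8R\sqrt\Lambda\,\tau U\le\omega U. \tag{13}
$$

**Step 6: Conclusion.** Call $k$ *unlucky* if $|S_k|<\kappa m_k$. On $\mathcal G$, consider a coordinate $k\notin E$ with $\sigma_k>0$ that is not unlucky. It failed the activation rule, so (12) gives $\tau|S_k|\le\kappa^2\sigma_k+a_k$. It follows that
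$$
\theta_k(E)\sigma_k\le\tau m_k+f_k\le\kappa\sigma_k+a_k/\kappa+f_k .
$$
Multiply by $p_k\sigma_k/U^2$ and sum. By Cauchy–Schwarz, (8), (12) and (13),
$$
\sum_{k\notin E}w_k\theta_k(E)\le\sum_{k\text{ unlucky}}w_k+16\Lambda\kappa+8\sqrt\Lambda\,\omega/\kappa . \tag{14}
$$
By (8) and (11), the first term on the right has expectation at most $1728\Lambda^2\sqrt\kappa$.

Choose $A_1$ so that $1728\Lambda^2\sqrt\kappa\le1/2400$ for all $\Lambda>2$. Then the first term is at most $1/24$ with probability at least $0.99$, and the second term is at most $1/24$. By (11), we also have $|S_\star|\ge\kappa m_\star$ with probability at least $0.99$.

The quantity $\omega$ is at most $\tau$ times a fixed power of $\Lambda$. Choose $A_2$ so that $e\tau_0\le1/2$ and $8\sqrt\Lambda\,\omega/\kappa\le1/24$. This also ensures $\bar d\le1/2$ and $\omega\le\kappa/4$.

With probability at least $0.96$, these two events and $\mathcal G$ all occur. Then $D_R\in\mathcal D_{1/2}$, and (14) and (9) give $m_\star\ge s_\star(E)\ge U/2$. By (12),
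$$
L\ge|\ell(D_R)|\ge\kappa U/2-\omega U\ge\kappa U(\tau_0)/4. \qquad∎
$$

**Completion of part (ii).** After rescaling, (3) has objective $|u^\top\mu|$ and constraints
$$
M\succeq\mu\mu^\top,\qquad M_{kk}\le\tau\big(v_k\mu_k+(HM)_{kk}\big),\qquad \tau=\frac1{2\rho}.
$$
We bound a slightly larger program, in which $\zeta^2$ is added to each scalar right-hand side, with $\zeta=\eta/(8q)$.

Let $(\mu,M)$ be feasible for the larger program and put $\sigma_k=\sqrt{M_{kk}}$. Cauchy–Schwarz gives
$$
\sigma_k^2\le\tau\sigma_k\big(|v_k|+(HMH)_{kk}^{1/2}\big)+\zeta^2 .
$$
Hence $\sigma_k\le\tau|v_k|+\tau(HMH)_{kk}^{1/2}+\zeta$, and so
$$
M_{kk}\le3\tau^2\big(v_k^2+(HMH)_{kk}\big)+3\zeta^2 .
$$
Put $\tau_1=\kappa\tau_0/8$, and choose $A$ so that $\rho\ge\Lambda^A$ implies $2\tau\le\tau_1$. By (6) and Lemma A.1(b),
$$
(u^\top\mu)^2\le u^\top Mu\le2U(\tau_1)^2+12q\zeta^2 .
$$
By Lemma A.1(a) and Proposition A.3, $U(\tau_1)\le\kappa U(\tau_0)/8\le\max\{\eta/32,L/2\}$. Therefore $|u^\top\mu|\le L+\eta/2$, which proves the inequality in (ii).

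The feasible set of the larger program lies in a ball of constant radius, because $|\sigma|\le\tau+\tau|\sigma|+\zeta\sqrt q$. It contains a ball of radius $(\eta/q)^{O(1)}$ around $(0,\zeta^2I/2)$. The ellipsoid method [11] therefore computes its value to accuracy $\eta/4$ in polynomial time. Adding $\eta/4$ to the computed value gives $\bar\Delta$. ∎

### A.2 Proofs of Theorems 3.5 and 3.6

Let $T=\rho t$. Hats denote quantities computed from the sample correlation matrix $\hat\Sigma$. Both tests first check that $\lambda_{\min}(\hat\Sigma)\ge3T$, and do not reject if the check fails.

**Lemma A.4 (Uniform Accuracy).** Under (4), the following hold with probability at least $1-\alpha$. If $\lambda_{\min}(\Sigma)\ge4T$, the check passes. If the check passes, then $\lambda_{\min}(\Sigma)\ge2T$ and
$$
\sup_{D\in\mathcal D_T}|\hat C(D)-C(D)|\le\delta/8 .
$$

*Proof.* By scale invariance, assume unit population variances. Put $\beta=\delta/40$. By [23, Theorem 4.6.1], the sample second-moment matrix $S$ satisfies $(1-\beta)\Sigma\preceq S\preceq(1+\beta)\Sigma$ with probability at least $1-\alpha$. On this event, $\lambda_{\min}(\hat\Sigma)/\lambda_{\min}(\Sigma)$ lies between $(1-\beta)/(1+\beta)$ and its reciprocal. This proves both eigenvalue claims.

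Now suppose $\lambda_{\min}(\Sigma)\ge2T$, and put
$$
\Sigma_D=\Sigma-(0_2\oplus D)\succeq\Sigma/2,\qquad S_D=S-\big(0_2\oplus D\operatorname{diag}(S_{ZZ})\big).
$$
The difference $S_D-\Sigma_D$ lies between $\pm\frac32\beta\Sigma$. Hence $(1-3\beta)\Sigma_D\preceq S_D\preceq(1+3\beta)\Sigma_D$.

Schur complements preserve these inequalities, and the Schur complement of $\Sigma_D$ has diagonal entries at most $1$. The two off-diagonal entries therefore differ by at most $3\beta$. Dividing by $\sqrt{S_{XX}S_{YY}}$ gives $|\hat C(D)-C(D)|\le4\beta/(1-\beta)\le\delta/8$. ∎

We argue on the event of Lemma A.4 and assume that the check has passed. Under $\mathcal N(t)$, Lemma 3.3 then supplies $D^\circ=\operatorname{diag}(d)\in\mathcal D_t$ with $C(D^\circ)=0$.

**Proof of Theorem 3.5.** Compute $\bar\Delta$ from $\hat\Sigma$ by Theorem 3.4, with $\eta=\delta/4$. Reject if $|\hat C(0)|>\bar\Delta+\delta/4$.

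Under the null,
$$
|\hat C(0)|\le|\hat\ell(D^\circ)|+|\hat C(D^\circ)|\le\bar\Delta+\delta/8,
$$
so the test does not reject.

Under the alternative, $\bar\Delta\le\hat\Delta^*(T)+\delta/4\le\Delta^*(T)+\delta/2$, whereas $|\hat C(0)|\ge\Delta^*(T)+7\delta/8$. So the test rejects. ∎

**Proof of Theorem 3.6.** For $J\subseteq[q]$, let $\Pi_J$ be the coordinate projection onto $J$. Reject if the values $\hat C(T\Pi_J)$ with $|J|\le k$ are all at least $\delta/2$, or all at most $-\delta/2$.

Under the alternative, the interval $\mathcal I(T)$ lies in $[\delta,1]$ or in $[-1,-\delta]$. So the test rejects.

For the null, put $Q(D)=\det(\Sigma_{ZZ}-D)$. On $\mathcal D_T$ this function is positive and decreasing in each coordinate. Both $Q(D)$ and
$$
Q(D)C(D)=\det\begin{pmatrix}\Sigma_{XY}&\Sigma_{XZ}\\ \Sigma_{ZY}&\Sigma_{ZZ}-D\end{pmatrix}
$$
are affine in each diagonal entry of $D$. Let $J$ contain each index $i$ independently with probability $d_i/T\le1/\rho$. Then
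$$
0=C(D^\circ)=\frac{\mathbb E[Q(T\Pi_J)\,C(T\Pi_J)]}{\mathbb E[Q(T\Pi_J)]}. \tag{15}
$$
Harris's inequality [12] states that an increasing and a decreasing function of independent variables are nonpositively correlated. So the sets with $|J|>k$ have total weight at most $\mathbb P(|J|>k)\le\delta/8$ in (15).

If the test rejected, all the other sets would have values $C(T\Pi_J)$ of one sign and of magnitude at least $3\delta/8$. Since $|C|\le1$, the right side of (15) would have magnitude at least $(7/8)(3\delta/8)-\delta/8>0$. This is a contradiction.

Claim (i) is immediate. For (ii), $\mathbb P\{\mathrm{Bin}(q,1/\rho)>j\}\le(q/\rho)^{j+1}=q^{-\varepsilon(j+1)}$. Hence $k\le\log(8/\delta)/(\varepsilon\log q)$, and the number of sets is at most $2q^k\le2(8/\delta)^{1/\varepsilon}$. ∎

### A.3 Proof of Theorem 3.7

Throughout, $T=1/8$, $t=T/\rho$ and $q=2m$.

**Lemma A.5 (Embedding).** Let $B\in\mathbb R^{m\times m}$, $b\ge0$, $c>0$, $g\in(0,1]$ and $K\ge\max\{1,\|B\|,b,c/m\}$. Define
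$$
F(x,y)=c+b\sum_i(x_i+y_i)-x^\top By .
$$
There is an explicit Gaussian law, with correlation spectrum in $[1/2,2]$, such that:

(a) if $F\le-gm$ somewhere on $[0,t/2]^{2m}$, the law lies in $\mathcal N(t)$;

(b) if $F\ge gm$ everywhere on $[0,1/4]^{2m}$, the law lies in $\mathcal A\big(T,\,g^2/(20000K^2)\big)$.

*Proof.* Put $h=g/(100K^2)$, so that $hK\le1/100$. Define
$$
\tilde B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad H=I+h\tilde B,\qquad
u=\frac{(\mathbf 1,\,-hb\mathbf 1)}{10\sqrt m},\qquad v=\frac{(-hb\mathbf 1,\,\mathbf 1)}{10\sqrt m}.
$$
Let $X$ and $Y$ have unit variance, and set
$$
\operatorname{Var}(\mathbf Z)=H^{-1},\quad \operatorname{Cov}(\mathbf Z,X)=H^{-1}u,\quad \operatorname{Cov}(\mathbf Z,Y)=H^{-1}v,\quad \operatorname{Cov}(X,Y)=u^\top H^{-1}v+\frac{hc}{100m}.
$$
This covariance matrix is within $0.17$ of the identity in operator norm, and its diagonal entries are within $0.011$ of $1$. The correlation spectrum thus lies in $[1/2,2]$. In particular, $\lambda_{\min}(\Sigma)\ge4T$.

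For $D\in\mathcal D_T$, let $\mathsf E=D\operatorname{diag}(H^{-1})$ be the unstandardized error covariance. Write $W=\mathsf E(I-\mathsf E)^{-1}=\operatorname{diag}(x,y)$. Then $(x,y)\in[0,1/4]^{2m}$. As $D$ ranges over $\mathcal D_t$, the vector $(x,y)$ covers $[0,t/2]^{2m}$.

By (2), the leakage equals $u^\top W(I-h\tilde BW)^{-1}v$. The first two terms of its Neumann series are
$$
-\frac{hb}{100m}\sum_i(x_i+y_i)\qquad\text{and}\qquad\frac{h(1+h^2b^2)}{100m}\,x^\top By .
$$
The remaining terms sum to at most $(hK)^2/1000$ in absolute value. Since $|x^\top By|\le Km/16$,
$$
\Big|C(D)-\frac{h}{100m}F(x,y)\Big|\le\frac{(hK)^2}{100}=\frac{hg}{10^4}.
$$

In case (a), $C$ takes a negative value on $\mathcal D_t$, while $C(0)>0$. Hence $0\in\mathcal I(t)$, and Lemma 3.3 applies. In case (b), $C\ge hg/200=g^2/(20000K^2)$ throughout $\mathcal D_T$. ∎

For the parameters used below, polynomially many rounded observations from this law can be simulated in polynomial time, with negligible total variation error. A polynomial-time test would therefore distinguish (a) from (b) by a bounded-error randomized algorithm.

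**Parts (i) and (ii).** Let $G$ be a graph on $m$ vertices with independence number $\operatorname{ind}(G)$. We use two known results.

- For each constant $r>1$ there is a degree bound $d$ such that, given $k_0$ and a graph of maximum degree at most $d$, it is NP-hard to distinguish $\operatorname{ind}(G)\le k_0$ from $\operatorname{ind}(G)\ge rk_0$ [1].
- For each $\varepsilon'\in(0,1/2)$, it is NP-hard to distinguish $\operatorname{ind}(G)\le m^{\varepsilon'}$ from $\operatorname{ind}(G)\ge m^{1-\varepsilon'}$ [13, 25].

Let $B$ be the identity minus the adjacency matrix. For vertex sets $J$ and $J'$,
$$
\mathbf 1_J^\top B\mathbf 1_{J'}\le|J\cap J'|-\#\{\text{edges inside }J\cap J'\}\le\operatorname{ind}(G).
$$
Equality holds when $J=J'$ is a maximum independent set. A bilinear form attains its maximum over a box at a corner, so
$$
\max_{[0,s]^{2m}}x^\top By=s^2\operatorname{ind}(G).
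$$

Take $b=0$, $c=k_0/8$ and $g=k_0/(16m)$, and let $K$ be one plus the maximum degree. If $\operatorname{ind}(G)\le k_0$, then $F\ge k_0/16$ on $[0,1/4]^{2m}$, which is case (b). If $\operatorname{ind}(G)\ge64\rho^2k_0=k_0/t^2$, then $F\le-k_0/8$ somewhere on $[0,t/2]^{2m}$, which is case (a).

For (i), take $r=64\rho^2$. We may assume $k_0\ge m/(d+1)$, since $\operatorname{ind}(G)\ge m/(d+1)$ always holds. The margin in Lemma A.5 is then bounded below by a constant depending only on $\rho$.

For (ii), take $\varepsilon'=\varepsilon/2$ and $k_0=\lceil m^{\varepsilon'}\rceil$. For large $m$ we have $m^{1-\varepsilon'}\ge64\rho^2k_0$. The margin is $\Omega(m^{-4})$, which exceeds $q^{-9}$ for large $q$.

**Part (iii).** We use the gap form of [16, Theorem 3]. Assume the Small Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $\varepsilon'\in(0,1/2)$. Consider bipartite graphs with $m$ vertices per side. No randomized polynomial-time algorithm distinguishes those containing a balanced biclique of side at least $m^{1-\varepsilon'}$ from those containing none of side greater than $m^{\varepsilon'}$.

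Take $\varepsilon'=\varepsilon/3$, $k_0=\lceil m^{\varepsilon'}\rceil$ and $k_1=\lceil m^{1-\varepsilon'}\rceil$. For large $m$ we have $k_1\ge16\rho k_0$. Let $B_{ij}=1$ on edges and $B_{ij}=-m^2$ on non-edges. Set
$$
b=k_0/4,\qquad c=1/4,\qquad g=1/(4m),\qquad K=m^3 .
$$

Suppose $J\times J'$ is a biclique with $|J|=|J'|=k_1$. Put $s=k_0/k_1\le t/2$. Then
$$
F(s\mathbf 1_J,s\mathbf 1_{J'})=\tfrac14+\tfrac12k_0^2-k_0^2\le-\tfrac14,
$$
which is case (a).

Suppose instead that every balanced biclique has side at most $k_0$. Since $F$ is affine in each coordinate, its minimum over $[0,1/4]^{2m}$ is attained at a corner $(\mathbf 1_J/4,\mathbf 1_{J'}/4)$. If $J\times J'$ contains a non-edge, then $x^\top By\le0$ and $F\ge1/4$. Otherwise $\min(|J|,|J'|)\le k_0$, and
$$
F=\tfrac14+\tfrac1{16}\big(k_0(|J|+|J'|)-|J||J'|\big)\ge\tfrac14 .
$$
This is case (b). Its margin is $1/(320000\,m^8)$, which exceeds $q^{-9}$ for large $q$. ∎
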